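# The number of default scenarios needed for mean-variance pricing in a network of firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mean-variance hedging with one traded bond in a Markov network of $n$ defaultable firms. The horizon is 1, each default intensity is at most 1, and the squared Sharpe ratio is at most $K\ge1$. The splitting method solves one equation for each of the $2^n$ default scenarios. We ask how many scenarios a randomized algorithm must inspect to find the price of a $[0,1]$-valued claim on the defaults within $\varepsilon$, when the coefficients are arbitrary functions of the scenario. Put $\ell=K+\log\log(1/\varepsilon)$. For fixed $K$ and $\varepsilon\le1/100$ with $\ell\ge50$, the answer is $n^{\Theta(\ell)}$ as $n\to\infty$. The lower bound holds already for a digital claim on a single firm. In particular, no method of this kind has a cost polynomial in both $n$ and $1/\varepsilon$, even for $K=1$.

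**MSC Classification:** 91G40, 91G60, 65C05, 68Q17, 93E20

## Introduction

In a contagion model, the value of a credit derivative depends on which firms have already failed. With $n$ firms there are $2^n$ such scenarios. This is no obstacle when the pricing intensities are given: a simulated path meets at most $n+1$ scenarios, so $O(n\varepsilon^{-2})$ of them suffice for accuracy $\varepsilon$. In mean-variance hedging, however, the pricing measure is the variance optimal martingale measure (VOM), which has to be found from a nonlinear backward equation. See Schweizer [10] and Černý and Kallsen [2].

Goutte and Ngoupeyou [4] study this equation when only the bond of a firm A is traded and the claim also depends on a firm B. They take two firms as representative of a whole network and assume that the defaults are ordered. They then apply the splitting method of Kharroubi and Lim [7], in which each scenario has its own equation, fed by the scenarios that follow it. Splitting extends to any number of defaults; see Jiao, Kharroubi and Pham [6] and Choukroun, Goutte and Ngoupeyou [3]. But if the order of defaults is not prescribed, it produces $2^n$ equations even in the Markov case.

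We determine how far this number can be reduced by a method that learns the model one scenario at a time. Let $K\ge1$ bound the squared Sharpe ratio, and let the horizon and the bound on the intensities be 1. For fixed $K$ and $\varepsilon$, the number of scenarios needed is polynomial in $n$. Once $K+\log\log(1/\varepsilon)$ exceeds an absolute constant, **the best possible degree is of order $K+\log\log(1/\varepsilon)$**. Theorem 1.1 gives the exact ranges. We know of no earlier lower bound for this problem, and of no earlier upper bound polynomial in $n$.

Nonlinear Monte Carlo methods have polynomial cost for certain Lipschitz recursions (Beck, Jentzen and Kruse [1]) and for nested expectations of fixed depth (Syed and Wang [11]). Here both the depth and the Lipschitz constant grow with $n$.

The closest lower bound is that of Zhan, Kimmel and Hassidim [12]. For Boolean trees of depth $d$ with $k$ so-called faults, they prove that $\Omega((\log(d/k))^k)$ queries are needed. Jeffery and Kimmel [5] relate these trees to series-parallel networks, whose algebra also appears below. We borrow from [12] the idea of hiding the parity of the levels at which values separate, and of iterating this device. In [12] the separation occurs at one level, which binary search can find. We spread it over many levels and add noise, so that each iteration costs a power of the depth instead of its logarithm.

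Our upper bound uses policy iteration, which for Riccati equations goes back to Kleinman [8]. The estimate we need, and prove, is that each step squares the relative error, globally and with no factor depending on $n$.

Section 1 presents the model and the main theorem. Section 2 proves the lower bound and Section 3 the upper bound. The standard verification argument is in the Appendix.

## 1. The network model

### 1.1 Dynamics of the bond

There are $n\ge2$ firms, two of which are called A and B. Put $H^i_t=1_{\{\tau^i\le t\}}$. A *scenario* is an element $h\in\{0,1\}^n$. The process $H$ is a Markov chain on $[0,1]$ started at $0$, in which firm $i$ defaults with intensity $\lambda^i(t,H_{t-})$, where $\lambda^i(t,h)=0$ if $h_i=1$.

Let $M^i$ be the compensated martingale of $H^i$, and let $W$ be an independent Brownian motion. The traded bond has return
$$dR_t=\mu\,dt+\sigma\,dW_t+\sum_i\sigma^i\,dM^i_t .$$

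**Assumption 1.1.** The coefficients are bounded Borel functions of $(t,H_{t-})$, and
$$0\le\lambda^i\le1,\qquad \sigma^2+\sum_i\lambda^i(\sigma^i)^2=1,\qquad \mu^2\le K .$$

This is the Markov model of [4, Section 2] with $n$ firms. The middle condition fixes the unit in which positions are measured, so that $\mu^2$ is the squared Sharpe ratio.

A strategy is a predictable process $\pi$ with $\mathbb E\int_0^1\pi_t^2dt<\infty$. Its wealth is $X^{x,\pi}=x+\int\pi\,dR$.

### 1.2 The claim and its price

A claim is $\psi=\psi(H_1)$ with values in $[0,1]$. The hedging problem is
$$V(x)=\inf_\pi\mathbb E\big[(X^{x,\pi}_1-\psi)^2\big].$$

For a function $v(t,h)$, let $v^i(t,h)$ be its value when $h_i$ is set to 1. Put $\nu=\mu-\sum_i\lambda^i\sigma^i$ and, for $v>0$,
$$a[v]=\sigma^2v+\sum_i\lambda^i(\sigma^i)^2v^i,\qquad b[v]=\nu v+\sum_i\lambda^i\sigma^iv^i,\qquad p[v]=-\frac{b[v]}{a[v]} .$$
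For $v$ Lipschitz in $t$, define
$$\begin{aligned}\mathcal L^pv&=\partial_tv+(2p\nu+p^2\sigma^2)v+\sum_i\lambda^i\big[(1+p\sigma^i)^2v^i-v\big]\\&=\partial_tv+\sum_i\lambda^i(v^i-v)+2p\,b[v]+p^2a[v].\end{aligned}$$
This is minimal at $p=p[v]$. Relations involving $\partial_t$ are understood for almost every $t$.

A *policy* is a bounded Borel function $p(t,h)$. Its wealth $X^p$ starts from 1 and satisfies $dX^p=X^p_-\,p\,dR$. Let $u^p(t,h)$ be the second moment of $X^p_1$ when we start at time $t$ in scenario $h$.

By Itô's formula, $v(t,H_t)(X^p_t)^2$ has drift $(X^p_t)^2\mathcal L^pv$. Hence $\mathcal L^pu^p=0$. Moreover, for $\gamma\ge0$ and $g>0$ with $g(1,\cdot)=1$,
$$\mathcal L^pg\le\gamma g\ \Longrightarrow\ u^p\le e^\gamma g,\qquad\qquad \mathcal L^pg\ge0\ \Longrightarrow\ u^p\ge g. \tag{1}$$

The next proposition is known [2, 4]. We prove it in the Appendix for completeness.

**Proposition 1.1.** *The system*
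$$\partial_tu+\sum_i\lambda^i(u^i-u)-\frac{b[u]^2}{a[u]}=0,\qquad u(1,\cdot)=1, \tag{2}$$
*has a unique positive solution, and $e^{-K}\le u\le1$. Put $p^*=p[u]$ and $X^*=X^{p^*}$. Then $u=u^{p^*}\le u^p$ for every policy $p$. Moreover $V(x)=\Theta_0(x-Y_0)^2+\xi_0$, where $\xi_0$ does not depend on $x$ and*
$$\Theta_0=u(0,0)=\mathbb E[X^*_1],\qquad Y_0=\frac{\mathbb E[X^*_1\psi]}{\Theta_0},\qquad \mathbb E\big[(X^p_1-X^*_1)^2\big]=u^p(0,0)-\Theta_0. \tag{3}$$
*The same identities hold from any starting point $(t,h)$.*

The process $\Theta_t=u(t,H_t)$ solves the first BSDE of [4], and (2) is its split form. The number $Y_0$ is the mean-variance price, and $X_1^*/\Theta_0$ is the density of the VOM.

### 1.3 Counting default scenarios

**Definition 1.1.** To *inspect* a scenario $h$ is to receive $\psi(h)$ and the entire functions $t\mapsto(\mu,\sigma,(\sigma^i)_i,(\lambda^i)_i)(t,h)$. An algorithm knows $n$, $K$ and $\varepsilon$. It may use randomness and choose scenarios adaptively, and all other computations are free.

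Let $\mathsf Q(n,K,\varepsilon)$ be the least $Q$ for which some algorithm, on every model satisfying Assumption 1.1 and every claim, inspects at most $Q$ scenarios and returns $Y_0$ within $\varepsilon$ with probability at least $2/3$.

Splitting gives $\mathsf Q\le2^n$. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $0<\varepsilon\le1/100$ and $\ell=K+\log\log(1/\varepsilon)$.*

*(i) If $\ell\ge50$ and $n\ge C\,(K+\log(1/\varepsilon))^{20}$, then*
$$\mathsf Q(n,K,\varepsilon)\ge n^{\ell/1000}.$$
*This holds already for the claim $\psi=1_{\{\tau^B\le1\}}$, and for models whose VOM is an equivalent probability measure.*

*(ii) For every $n\ge2$,*
$$\mathsf Q(n,K,\varepsilon)\le(ne^K)^{C\ell}\,\varepsilon^{-C}.$$

The proofs are completed in Sections 2.4 and 3.3. Three consequences are immediate.

- For fixed $K$ and $\varepsilon$ with $\ell\ge50$, all limit points of $\log\mathsf Q/\log n$ lie in $[\ell/1000,\,C\ell]$.
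- We have $\mathsf Q(n,1,1/n)=n^{\Theta(\log\log n)}$. So no bound polynomial in $n$ and $1/\varepsilon$ holds, even for $K=1$.
- If $K=cn^{1/20}$ with $c>0$ small, then $\mathsf Q(n,K,1/100)\ge\exp(n^{1/20})$ for large $n$.

**Remark 1.1.**

1. If the order of defaults is prescribed, as in [4, Section 3], only $n+1$ scenarios can occur. Part (i) shows that this restriction changes the cost of the problem.
2. In the hard models, the risk premium is an irregular function of the scenario. Part (i) does not apply to a parametric family known to the algorithm. Part (ii) counts scenarios, not arithmetic operations.
3. The constants are not optimized. Up to the factor $\varepsilon^{-C}$, the two exponents have the same order when $K=O(\log n)$. We do not claim that they match for larger $K$.

## 2. The lower bound

Fix $n,K,\varepsilon$ as in part (i), and put
$$m=\lfloor(n/40)^{1/5}\rfloor,\qquad k=\lfloor\ell/7\rfloor-1,\qquad d=3mk,\qquad G=2dm,\qquad q=\lfloor m^{1/12}\rfloor .$$
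By taking $C$ large, we may assume that
$$m\ge C_1\,(K+\log(1/\varepsilon))^4 \tag{4}$$
for an absolute constant $C_1$ as large as we need. In particular $\ell/10\le k\le m$, and $2+2Gd\le2+36m^5\le n$.

### 2.1 A network which computes arithmetic and harmonic means

Consider the binary tree whose nodes are the words of length at most $d$ in the letters $\pm1$. Cut the levels $1,\dots,d$ into $k$ consecutive groups of $3m$ levels. Within each group, call the levels in positions $2,4,\dots,2m$ *spanned*, and the others *unspanned*. Let $\mathcal M_j$ be the harmonic mean of two numbers if level $j$ is spanned, and their arithmetic mean otherwise.

Give each leaf a label $+$ or $-$. To this labelling we associate a network. Besides A and B, take $d$ disjoint teams of $2G$ firms. In each team, $G$ firms have sign $+1$ and $G$ firms have sign $-1$. We set $\mu=0$, $\sigma=1$ and $\sigma^i=\lambda^i=0$, with the following exceptions.

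1. On $[0,1/4)$, firm B has intensity 1 while it is alive.
2. Divide $[1/4,1/2)$ into $d$ equal slots. In slot $j$, if B has defaulted and team $j$ is intact, every member of team $j$ has intensity 1. If in addition level $j$ is spanned, then $\sigma=0$ and each member has $\sigma^i=\pm(2G)^{-1/2}$, according to its sign.
3. On $[1/2,1]$, we set $\mu=\sqrt K$ if B has defaulted, each team has exactly one default, and the signs of these $d$ defaults form a leaf labelled $-$. If B is alive, we set $\mu=(-2\log\bar\theta)^{1/2}$.

The constant $\bar\theta\in[e^{-K/2},1]$ is chosen in Section 2.2 and does not depend on the labelling. Assumption 1.1 holds, and **the data of any one scenario depend on at most one label**.

Define $U=1$ on leaves labelled $+$ and $U=e^{-K/2}$ on leaves labelled $-$. For a word $z$ of length $j-1$, put
$$U(z)=(1-e^{-m})\,\mathcal M_j\big(U(z,1),U(z,-1)\big)+e^{-m}. \tag{5}$$

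**Proposition 2.1.** *In this network the VOM is an equivalent probability measure. The price of $1_{\{\tau^B\le1\}}$ is*
$$Y_0=F\big(U(\varnothing)/\bar\theta\big),\qquad\text{where}\quad F(r)=\frac{\omega r}{1+\omega r},\quad\omega=e^{1/4}-1 .$$

*Proof.* At time $1/2$ we have $u=e^{-\mu^2/2}$. We show by backward induction that $u=U(z)$ at the start of slot $j$, if B has defaulted and the earlier slots produced the signs $z$.

After a default in slot $j$, the function $u$ is constant until the end of the slot. It equals $u_\pm=U(z,\pm1)$. If the slot ends with no default, then $\mu$ vanishes from then on and $u=1$.

While the team is intact, at an unspanned level, (2) reads
$$-\partial_tu=G(u_++u_--2u).$$
At a spanned level we have $a[u]=(u_++u_-)/2$ and $b[u]=\sqrt{G/2}\,(u_+-u_-)$, so
$$-\partial_tu=G(u_++u_--2u)-G\,\frac{(u_+-u_-)^2}{u_++u_-}.$$
In both cases $-\partial_tu=2G\,(\mathcal M_j(u_+,u_-)-u)$. The slot has length $1/(4d)=m/(2G)$, which gives (5).

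On $[0,1/4)$ we have $p^*=0$, so $X^*_{1/4}=1$. By (3), the conditional mean of $X_1^*$ at time $1/4$ is $U(\varnothing)$ if B has defaulted, and $\bar\theta$ otherwise. The odds of B defaulting are $\omega$. This proves the formula for $Y_0$.

Finally, $X^*$ jumps only in spanned slots, where it is multiplied by $1+p^*\sigma^i=2u_\mp/(u_++u_-)>0$. Hence $X_1^*>0$. ∎

### 2.2 Random labels and their values

We first define two laws $D_+$ and $D_-$ on the labellings of a *block* $\{\pm1\}^{3m}$. Write the elements of a block as $(x,y)$, with $x\in\{\pm1\}^{2m}$ and $y\in\{\pm1\}^m$.

Attach an independent fair sign $\zeta(z)$ to every word $z$ of even length less than $2m$, and put
$$S^+(x)=\sum_{j=1}^m\zeta(x_1,\dots,x_{2j-2})\,x_{2j-1},\qquad S^-(x)=\sum_{j=1}^m\zeta(x_1,\dots,x_{2j-2})\,x_{2j}.$$
Thus $S^+$ moves at unspanned levels and $S^-$ moves at spanned levels. Let
$$\phi(s)=\big(1+\exp(-m^{-1/4}s)\big)^{-1}.$$
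Under $D_\beta$, the labels are independent given $\zeta$, and $(x,y)$ has label $+$ with probability $\phi(S^\beta(x))$.

We now iterate. Call the nodes of depth $3mj$ *generation $j$*, and give the root a label. Given the labels up to generation $j$, the block of descendants in generation $j+1$ of a node with label $\beta$ is labelled according to $D_\beta$. Different blocks are labelled independently. The labels of generation $k$ define the network.

Let $S$ be a sum of $m$ independent fair signs. Put $\theta_0^+=1$ and $\theta_0^-=e^{-K/2}$, and define
$$w_j(s)=\phi(s)\theta_j^++(1-\phi(s))\theta_j^-,\qquad\theta_{j+1}^+=\mathbb E[w_j(S)],\qquad\theta_{j+1}^-=\frac1{\mathbb E[1/w_j(S)]}.$$
By induction, $e^{-K/2}\le\theta_j^-<\theta_j^+\le1$. We choose $\bar\theta=(\theta_k^+\theta_k^-)^{1/2}$.

**Proposition 2.2.** *If the root has label $\beta$, then $|\log U(\varnothing)-\log\theta_k^\beta|\le\varepsilon$ with probability at least $0.99$. Moreover $1-\theta_k^-/\theta_k^+\ge24\varepsilon$.*

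*Proof.*

**First step: an exact computation.** In one block, put the value $w_j(S^\beta(x))$ at each node $x$ of depth $2m$. Propagate these values upwards using the arithmetic and harmonic means.

Suppose $\beta=+$. We claim that a node of depth $2i$ with partial sum $s$ gets the value $\mathbb E[w_j(s+S_{m-i})]$, where $S_{m-i}$ is a sum of $m-i$ fair signs. This follows by backward induction: each harmonic mean combines two equal numbers, and each arithmetic mean combines the increments $+1$ and $-1$.

For $\beta=-$, the same argument applies to the reciprocals, with the two means exchanged. So the top of the block gets the value $\theta_{j+1}^\beta$, whatever $\zeta$ is.

**Second step: the errors.** Consider the event that, for every block and every $x$, the fraction of labels $+$ among the $2^m$ nodes $(x,y)$ is within $2^{-m/4}$ of $\phi(S^\beta(x))$. Here $\beta$ is the label at the top of that block. By Hoeffding's inequality and a union bound, this event fails with probability at most $2^{d+1}\exp(-2^{m/2})\le0.01$.

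Both means are increasing and homogeneous, so they do not increase the largest logarithmic error of their arguments. All values lie in $[e^{-K},1]$. On the above event, each generation therefore adds a logarithmic error of at most $e^K2^{-m/4}$ through the fractions. Each level adds at most $e^{K-m}$ through (5). The total is at most
$$k\,e^K2^{-m/4}+d\,e^{K-m},$$
which is at most $\varepsilon$ by (4).

**Third step: the gap.** Put $r_j=\theta_j^+/\theta_j^-$, $\kappa=(r_j-1)/(r_j+1)$ and $T=2\phi(S)-1$. Then $w_j(S)$ is proportional to $1+\kappa T$, and $T$ is symmetric. Hence
$$r_{j+1}-1=\mathbb E\Big[\frac{\kappa^2T^2}{1-\kappa^2T^2}\Big].$$

The atoms of $S$ have mass at most $m^{-1/2}$ and spacing 2. So $|S|\ge\sqrt m/4$ with probability at least $1/2$. On that event, (4) gives
$$1-T^2\le4e^{-m^{1/4}/4}\le\tfrac12e^{-K}\le\tfrac12(1-\kappa^2),$$
where we used $1-\kappa^2\ge1/r_j$. Thus $T^2\ge1/2$ and $1-\kappa^2T^2\le\frac32(1-\kappa^2)$ on that event. It follows that
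$$r_{j+1}-1\ge\frac{\kappa^2}{6(1-\kappa^2)}=\frac{(r_j-1)^2}{24\,r_j}.$$

With $s_j=1/(r_j-1)$, this gives
$$1+s_{j+1}\le1+24s_j+24s_j^2\le(1+s_j)^{24}.$$
Now $1/(1+s_j)=1-1/r_j$, and $-\log(1-e^{-K/2})\le2e^{-K/2}$ for $K\ge1$. Therefore
$$1-1/r_k\ge\exp\big(-2e^{-K/2}\,24^k\big).$$
By the choice of $k$, we have $24^k\le e^{\ell/2}/8\le e^{K/2}\log(1/\varepsilon)/8$. Hence $1-1/r_k\ge\varepsilon^{1/4}\ge24\varepsilon$. ∎

### 2.3 The cost of finding the root label

For a labelling $\alpha$ of part of a block, let $D_\beta(\alpha)$ denote its marginal probability.

**Lemma 2.1.** *If $\alpha$ involves at most $q$ nodes, then $D_+(\alpha)\ge(1-2/q)\,D_-(\alpha)$.*

*Proof.* Let $E$ be the set of nodes involved. Let $z$ be a prefix of an element of $E$, of length $2j-2<2m$. Call $z$ *plain* if all the elements of $E$ that extend $z$ have the same pair $(x_{2j-1},x_{2j})$. The other such prefixes are branching points of a tree with at most $q$ leaves, so there are fewer than $q$ of them.

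Put $\zeta'(z)=\zeta(z)\,x_{2j-1}x_{2j}$ if $z$ is plain, and $\zeta'(z)=\zeta(z)$ for all other words. Then $\zeta'$ has the law of $\zeta$.

Compute $S^+$ from $\zeta'$ and $S^-$ from $\zeta$. Their terms agree at plain prefixes, so $|S^+-S^-|\le2q$ on $E$. The functions $\log\phi$ and $\log(1-\phi)$ are $m^{-1/4}$-Lipschitz. The ratio of the two conditional probabilities of $\alpha$ is therefore at least
$$\exp(-2q^2m^{-1/4})\ge1-2/q .$$
Taking expectations over $\zeta$ gives the result. ∎

The next proof uses a coupling of the kind familiar from indistinguishability amplification [9].

**Proposition 2.3.** *Suppose a randomized algorithm reads at most $Q$ labels of generation $k$ and outputs a sign. Changing the root label changes the probability of the output $+$ by at most $(3/q)^kQ$.*

*Proof.* We turn an algorithm that reads generation $j$ into one that reads generation $j-1$. For each root label, the new algorithm will have the same output law, and at most $3/q$ times the expected number of reads. We may assume that no label is read twice.

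By Lemma 2.1, the numbers
$$D'_\beta(\alpha)=\frac q2\Big(D_\beta(\alpha)-\big(1-\tfrac2q\big)D_-(\alpha)\Big)$$
form a consistent family of probability laws on the sets of at most $q$ nodes. By successive conditioning, this family can answer up to $q$ adaptive reads.

When the old algorithm first enters a block, toss a fresh coin that shows heads with probability $2/q$. Let $\beta$ denote the label at the top of this block.

- On tails, answer the first $q$ reads in the block according to $D_-$, without reading $\beta$.
- On heads, read $\beta$ and answer the first $q$ reads according to $D'_\beta$.
- If the block receives more than $q$ reads, read $\beta$ and continue according to $D_\beta$, conditioned on all earlier answers in the block.

Fix the labels of generation $j-1$ and the random seed of the old algorithm. Consider a complete sequence of answers. In a given block, let $\alpha$ be the answers and let $\alpha'$ be the first $q$ of them, or all of them if there are fewer. The probability of the sequence is the product over the blocks of
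$$\Big[\big(1-\tfrac2q\big)D_-(\alpha')+\tfrac2qD'_\beta(\alpha')\Big]\frac{D_\beta(\alpha)}{D_\beta(\alpha')}=D_\beta(\alpha).$$
So the simulation is exact.

Let $Q'$ be the expected number of old reads. Each coin is independent of the past, so the expected number of heads is at most $2Q'/q$. The expected number of blocks with more than $q$ reads is at most $Q'/q$. The new algorithm thus makes at most $3Q'/q$ reads on average.

After $k$ such steps, we have an algorithm that reads the root label with probability at most $(3/q)^kQ$. Until it does so, its behaviour does not depend on that label. ∎

### 2.4 Proof of Theorem 1.1 (i)

Put $r=\theta_k^+/\theta_k^-$. The map $s\mapsto F(e^s)$ is $\frac14$-Lipschitz. By Propositions 2.1 and 2.2, when the root label is $\pm$, the price is within $\varepsilon/4$ of $F(r^{\pm1/2})$ with probability at least $0.99$. These two numbers are well separated:
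$$F(r^{1/2})-F(r^{-1/2})=\frac{\omega\,(1-1/r)}{(r^{-1/2}+\omega)(1+\omega r^{-1/2})}\ge\frac{\omega}{(1+\omega)^2}\cdot24\varepsilon\ge4\varepsilon .$$

Take a pricing algorithm that inspects at most $Q$ scenarios. It reads at most $Q$ labels. Comparing its answer with the midpoint of the two numbers above gives the root label with probability at least $2/3-0.01$, for either label.

Proposition 2.3 then gives $(3/q)^kQ\ge1/4$. Since $q$ has order $n^{1/60}$ and $n$ is large,
$$Q\ge(q/12)^k\ge n^{k/100}\ge n^{\ell/1000}.\qquad∎$$

**Remark 2.1.** In these networks $Y_0=1-e^{-1/4}\bar\theta/\Theta_0$. So the same lower bound holds for computing $\Theta_0$ with relative error $\varepsilon/2$. The difficulty is already present in the first BSDE of [4].

## 3. The upper bound

### 3.1 Policy iteration squares the relative error

**Definition 3.1.** Let $0<\delta<1$. A function $v$, Lipschitz in $t$, is *$\delta$-good* if
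$$v(1,\cdot)=1,\qquad\min_p\mathcal L^pv\le0,\qquad u\le v\le\frac u{1-\delta}.$$

**Proposition 3.1.** *Let $v$ be $\delta$-good. Put $p=p[v]$, $\Lambda=1/(1-\delta)$ and*
$$g=\frac{2\Lambda v-v^2/u}{2\Lambda-1}.$$
*Then $g(1,\cdot)=1$, $u\le g\le u/(1-\delta^2)$ and $\mathcal L^pg\le0$. Consequently $u^p$ is $\delta^2$-good.*

*Proof.* Put $r=v/u\in[1,\Lambda]$. On this interval, $(2\Lambda r-r^2)/(2\Lambda-1)$ increases from 1 to $\Lambda^2/(2\Lambda-1)=1/(1-\delta^2)$. This gives the bounds on $g$.

Set
$$\Gamma=\sum_i\lambda^i(1+p\sigma^i)^2\,u^i\,(r^i-r)^2 .$$
We have $(v^i)^2/u^i=2rv^i-r^2u^i+u^i(r^i-r)^2$ and $\partial_t(v^2/u)=2r\,\partial_tv-r^2\partial_tu$. Hence
$$\mathcal L^p(v^2/u)=2r\,\mathcal L^pv-r^2\mathcal L^pu+\Gamma,$$
and so
$$(2\Lambda-1)\,\mathcal L^pg=2(\Lambda-r)\,\mathcal L^pv+r^2\mathcal L^pu-\Gamma .$$
The first term on the right is nonpositive. It remains to show that $r^2\mathcal L^pu\le\Gamma$.

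By (2), $\mathcal L^pu=(b[u]+p\,a[u])^2/a[u]$. Subtracting $b[v]+p\,a[v]=0$ from $r(b[u]+p\,a[u])$, we get
$$r\,(b[u]+p\,a[u])=\sum_i\lambda^i\sigma^i(1+p\sigma^i)\,u^i\,(r-r^i).$$
By the Cauchy–Schwarz inequality, the square of the right side is at most $a[u]\,\Gamma$. Thus $r^2\mathcal L^pu\le\Gamma$ and $\mathcal L^pg\le0$.

Finally, $u\le u^p\le g$ by Proposition 1.1 and (1), and $\mathcal L^pu^p=0$. So $u^p$ is $\delta^2$-good. ∎

### 3.2 One step with simulation error

Put $N=2ne^K$ and $I=[e^{-K},e^K]$. Below, $N^{O(1)}$ denotes a power of $N$ with an absolute exponent.

Assumption 1.1 gives $\sum_i\lambda^i\le n$ and $\sum_i\lambda^i|\sigma^i|\le\sqrt n$. If $v$ and $\tilde v$ take values in $I$, then so do $a[v]$ and $a[\tilde v]$, and
$$|b[v]|+|p[v]|\le N^{O(1)},\qquad|p[v]-p[\tilde v]|\le N^{O(1)}\|v-\tilde v\|_\infty. \tag{6}$$

Given a Borel function $\tilde v$ with values in $I$, put $p=p[\tilde v]$ and
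$$\tilde\lambda^i=\lambda^i(1+p\sigma^i)^2\,\frac{\tilde v^i}{\tilde v},\qquad c=2p\nu+p^2\sigma^2-\sum_i\lambda^i .$$
Let $\tilde H$ be the default chain with intensities $\tilde\lambda^i$, started at $(t,h)$. We estimate $u^p(t,h)$ by
$$\Xi=\exp\Big(\int_t^1\Big(c+\sum_i\tilde\lambda^i\Big)(s,\tilde H_s)\,ds\Big)\prod_{t<s\le1}\frac{\tilde v(s,\tilde H_{s-})}{\tilde v(s,\tilde H_s)}. \tag{7}$$

**Proposition 3.2.** *There is an absolute constant $C_0\ge3$ with the following property. Let $v$ be $\delta$-good with $\delta\le1-e^{-K}$, and suppose that $\|\tilde v-v\|_\infty\le\eta:=\delta^{3/2}N^{-C_0}$. Then $u^p$ is $\delta^{3/2}$-good, $\mathbb E[\Xi]=u^p(t,h)$, and $0\le\Xi\le N^2$.*

*Proof.* The exponents $O(1)$ in this proof do not depend on $C_0$.

**First step: the policy.** The function $v$ and the function $g$ of Proposition 3.1 take values in $I$. For $f=v$ and for $f=g$, we have $\mathcal L^{p[v]}f\le0$ and
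$$\mathcal L^pf-\mathcal L^{p[v]}f=(p-p[v])\big(2b[f]+(p+p[v])\,a[f]\big).$$
By (6), $\mathcal L^pf\le\gamma f$ for both functions, with $\gamma=N^{O(1)}\eta$. Now (1) gives
$$u/u^p\ge e^{-\gamma}(1-\delta^2)\ge1-\delta^2-\gamma .$$
On the other hand,
$$\delta^{3/2}-\delta^2\ge\tfrac12\delta^{3/2}(1-\delta)\ge\delta^{3/2}/N,$$
which is at least $\gamma$ when $C_0$ is large. So $u^p$ is $\delta^{3/2}$-good.

**Second step: the estimator.** Let $\Xi_s$ be (7) with the upper limit 1 replaced by $s$. The bounded process $\Xi_s\,u^p(s,\tilde H_s)$ has drift $\Xi_s\,\mathcal L^pu^p=0$. Hence $\mathbb E[\Xi]=u^p(t,h)$.

Keep the path and $p$ fixed. Replace $\tilde v$ by $v$ in (7), including inside $\tilde\lambda^i$. There are at most $n$ jumps, so this changes $\log\Xi$ by at most $N^{O(1)}\eta$.

Since $v(1,\cdot)=1$, the product now telescopes to $v(t,h)\exp\int_t^1(\partial_tv/v)(s,\tilde H_s)\,ds$. The modified expression is therefore
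$$v(t,h)\exp\int_t^1\frac{\mathcal L^pv}{v}(s,\tilde H_s)\,ds\le e^{K+\gamma}.$$
For $C_0$ large, we conclude that $\Xi\le e^{K+1}\le N^2$. ∎

### 3.3 Proof of Theorem 1.1 (ii)

Put
$$\delta_j=(1-e^{-K})^{(3/2)^j},\qquad\eta_j=\delta_{j+1}N^{-C_0},\qquad\varepsilon'=\varepsilon e^{-2K}/20 .$$
Let $J$ be the first index with $\delta_J\le e^{-K}(\varepsilon')^2$. Since $\delta_j\le\exp(-e^{-K}(3/2)^j)$, we have $1\le J=O(\ell)$. Note that $J$ does not depend on $n$.

**First step: the recursion.** Start from $v_0=\tilde v_0=1$, which is $\delta_0$-good. Given $\tilde v_{j-1}$, put $p_j=p[\tilde v_{j-1}]$ and $v_j=u^{p_j}$.

To define $\tilde v_j(\cdot,h)$, average independent copies of (7), built from $\tilde v_{j-1}$, at each point of a uniform time grid. Truncate the averages to $I$ and extend them as a step function. This defines a random function on all scenarios. The algorithm evaluates it only where needed and stores the results.

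Suppose that $v_{j-1}$ is $\delta_{j-1}$-good and that $\|\tilde v_{j-1}-v_{j-1}\|_\infty\le\eta_{j-1}$. By Proposition 3.2, $v_j$ is $\delta_j$-good. Since $\mathcal L^{p_j}v_j=0$, we have $|\partial_tv_j|\le N^{O(1)}$.

Use $N^{O(1)}\eta_j^{-1}$ grid points and $N^{O(1)}\eta_j^{-3}$ samples at each point. Apply Hoeffding's inequality, with a union bound over the grid and the $2^n$ scenarios. This gives $\|\tilde v_j-v_j\|_\infty\le\eta_j$, except with conditional probability at most $\eta_j$.

Since $\delta_j\le\delta_0^{1+j/2}$, we have $\sum_j\eta_j\le2e^KN^{-C_0}\le1/10$. So $v_J$ is $\delta_J$-good with probability at least $9/10$.

**Second step: the price.** On this event, put $X=X_1^{p_J}$ and take expectations with $p_J$ fixed. Then $\mathbb E[X^2]\le e^K$ and, by (3),
$$\mathbb E[(X-X_1^*)^2]\le\delta_Je^K\le(\varepsilon')^2 .$$
Simulate $\lceil20e^K/(\varepsilon')^2\rceil$ independent copies of $(X\psi,X)$ under the original measure. Let $(\hat A,\hat B)$ be their average. By Chebyshev's inequality and (3), with probability at least $9/10$,
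$$|\hat A-\Theta_0Y_0|\le2\varepsilon',\qquad|\hat B-\Theta_0|\le2\varepsilon' .$$
Then $\hat B\ge e^{-K}/2$. Also $|Y_0|\le\Theta_0^{-1/2}\le e^{K/2}$ by the Cauchy–Schwarz inequality. Hence
$$|\hat A/\hat B-Y_0|\le4\varepsilon'e^K(1+e^{K/2})\le\varepsilon .$$
The overall probability of success is at least $4/5$.

**Third step: the count.** Let $Q_j$ be the largest number of inspections needed to evaluate $\tilde v_j(\cdot,h)$ for one $h$, so that $Q_0=0$.

A path visits at most $n+1$ scenarios. At each of them we make one inspection, and we need $\tilde v_{j-1}$ there and at its at most $n$ successors. Therefore
$$Q_j+1\le N^{O(1)}\,\delta_{j+1}^{-4}\,(Q_{j-1}+1).$$
The exponents $(3/2)^j$ form a geometric sequence, so $\prod_{j\le J+1}\delta_j^{-1}\le\delta_{J+1}^{-3}$. By the minimality of $J$,
$$\delta_{J+1}=\delta_{J-1}^{9/4}\ge\big(e^{-K}(\varepsilon')^2\big)^{9/4}.$$
Thus $Q_j+1\le N^{O(J)}\varepsilon^{-O(1)}$ for all $j\le J$. The second step multiplies this by at most $N^{O(1)}\varepsilon^{-2}$. Since $J=O(\ell)$ and $N\le(ne^K)^2$, the proof is complete. ∎

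## Appendix

*Proof of Proposition 1.1.* The right side of the finite system (2) is measurable in $t$ and locally Lipschitz on positive vectors, uniformly in $t$. So there is a unique positive solution near $t=1$.

On any interval $[t_0,1]$ where it exists, $p^*$ is bounded, $\mathcal L^{p^*}u=0$, and $\mathcal L^pu\ge0$ for all $p$. By (1), $u=u^{p^*}\le u^p$. Taking $p=0$ gives $u\le1$.

For $g=e^{-K(1-t)}$ we have $\mathcal L^pg=(K+2p\mu+p^2)g\ge0$. Hence $u=u^{p^*}\ge g\ge e^{-K}$. These two bounds extend the solution to $[0,1]$.

For any strategy $\pi$, the wealth $X=X^{1,\pi}$ satisfies $\mathbb E\sup_tX_t^2<\infty$. By (2), the process $u(t,H_t)X_t^2$ has drift $a[u]\,(\pi_t-p^*X_{t-})^2$. So $\mathbb E[X_1^2]\ge u(0,0)$, with equality for $X^*$. Policies define admissible strategies because they are bounded.

It follows that $X_1^*=\Pi1$, where $\Pi$ is the projection in $L^2$ onto the orthogonal complement of the terminal gains $\int_0^1\pi\,dR$. Hence $\mathbb E[X_1^*]=\mathbb E[(X_1^*)^2]=\Theta_0$. The last identity in (3) is Pythagoras' theorem. Finally,
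$$V(x)=\|\Pi(x-\psi)\|_2^2=\Theta_0x^2-2x\,\mathbb E[X_1^*\psi]+\|\Pi\psi\|_2^2 ,$$
which has the stated form. The argument is the same from any starting point. ∎
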